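# Learning 1:1 Action Models: The Role of the Fitting Subgroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an agent must remember to learn and filter exactly, for an unlimited time, when its actions permute the states of the world. Each of $m$ always-executable actions is an unknown element of a fixed permutation group $G$, and observations are arbitrary state formulae. Let $F$ be the largest nilpotent normal subgroup of $G$, and let $\lambda=|G:F|$. Suppose that $G$ is primitive, or that some state has trivial stabilizer and $F$ has prime-power order. We show that the worst-case number of informative observations is $\Theta(m^D\lambda^m)$, for an explicit invariant $D$ of $F$. The memory needed lies between this and $m$ times this. For arbitrary 1:1 actions on one, two, or a fixed number $n\ge3$ of fluents, the memory is $\Theta(m^2)$, $\Theta(m^36^m)$, or $\Theta(((2^n)!)^m)$ bits, respectively. When some state has trivial stabilizer but several primes divide $|F|$, we bound the factor multiplying $\lambda^m$ above and below in terms of matching vector families.

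## 1 Introduction

An agent that does not know what its actions do must keep track of many explanations for what it sees. Consider a machine that hides a ball under one of several cups. Each of its buttons rearranges the cups in a fixed but unknown way. The agent presses buttons and occasionally looks under a cup. It wants to know which descriptions of the buttons remain possible, and where the ball is according to each.

This is *simultaneous learning and filtering* (SLAF), introduced by Amir [1]. That work singles out actions that map states 1:1, because their belief formulae can be updated piece by piece. However, the formulae may keep growing. Amir and Chang [2] control this growth for 1:1 actions by approximating with a $k$-CNF formula. An exact learner can always fall back on a table of all action models. How much of that table does it really need?

In this paper we answer this question for two broad classes of domains, in terms of the group $G$ of possible effects. The learner must keep a separate record for each way of assigning effects *modulo the Fitting subgroup* of $G$, up to a constant factor. If that subgroup has prime-power order, each record has polynomial size. We find the exact order of the number of times a record can change.

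First, we translate SLAF into the study of constraints $x(w)\ne g$ over $G$. Then we prove that, in every finite group, the condition "$u=1$ and $z$ lies in the Fitting subgroup" is expressible by a single equation. This lets one observation affect one record and no other. Finally, we give an algorithm for maintaining the records and a construction that matches its number of updates.

Previous work supplies several of our tools. Non-redundancy and chain length of constraints are due to Bessiere, Carbonnel and Katsirelos [4]. Sharma and Velusamy [19] relate non-redundancy to streaming memory for constraints of fixed arity, and we adapt their use of the INDEX problem. Bounding constraints through a space of polynomials is standard [15]. Our constraints have unbounded arity.

Low-degree representations over $p$-groups, and commutators as conjunctions, come from the theory of programs over groups [3]. Gavaldà, Tesson and Thérien [9] use that theory to learn an unknown word from queries. Here the words are known and the values of their letters are not. Higman [12] shows that nilpotency governs the number of word functions on a group, and Weiß [20] uses commutators to define the Fitting subgroup by identities. To our knowledge, the single-equation theorem, the resulting factorization, and the growth rates below are new.

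## 2 Filtering Unknown Permutations

Fix a finite set $Q$ of states and a nontrivial group $G$ of permutations of $Q$, acting on the right. Let $A$ be a set of $m$ actions. All asymptotic statements are for fixed $(Q,G)$ and $m\to\infty$.

An *action model* is a map $x:A\to G$. For a word $w=a_1\cdots a_t$, write $x(w)=x(a_1)\cdots x(a_t)$. We identify an observation with the set $o\subseteq Q$ of states that satisfy it, so $o=Q$ means that nothing is seen.

**Definition 1 (Transition Belief State, after [1])** *The transition belief state of a trace $o_0,a_1,o_1,\ldots,a_t,o_t$ is*

$$\rho=\{\langle r\,x(a_1\cdots a_t),x\rangle \mid r\in Q,\ x\in G^A,\ r\,x(a_1\cdots a_i)\in o_i\text{ for }0\le i\le t\}.$$

*The trace is consistent if $\rho\neq\emptyset$. An observation is informative if it removes at least one pair.*

We use three worst-case costs, taken over consistent traces of all lengths.

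- $\mathrm{Inf}(m)$ is the largest number of informative observations in a trace.
- $\mathrm{Mem}(m)$ is the number of bits that a deterministic online learner must keep between steps to determine $\rho$. Since $\rho$ determines its own updates, this is the rounded-up binary logarithm of the number of reachable belief states.
- $\mathrm{Track}(m)$ is the number of bits needed just to report which current *states* are possible. The learner may be randomized and may err with probability $1/3$ on each trace.

Clearly $\mathrm{Track}(m)\le\mathrm{Mem}(m)$.

The *Fitting subgroup* $F=\mathrm{Fit}(G)$ is the largest nilpotent normal subgroup of $G$. Put $\lambda=|G:F|$. If $F$ is a $p$-group, let $I$ be the ideal of $\mathbb F_p[F]$ spanned by the elements $g-1$. This ideal is nilpotent, and we put

$$D=\max\{j\mid I^j\ne0\}.$$

Thus $D+1$ is the Loewy length of $\mathbb F_p[F]$. We count the trivial group as a $p$-group, with $D=0$. For $\mathbb Z_p^d$ we have $D=d(p-1)$, and for $\mathbb Z_{p^b}$ we have $D=p^b-1$.

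A state is *free* if only the identity fixes it. The group is *primitive* if it is transitive and preserves no nontrivial partition of $Q$. The Fitting subgroup of a primitive group is always a $p$-group (see Lemma 8).

**Theorem 2** *Suppose that $G$ is primitive or has a free state, and that $F$ is a $p$-group. Then*

$$\mathrm{Inf}(m)=\Theta(m^D\lambda^m),\qquad \Omega(m^D\lambda^m)\le\mathrm{Track}(m)\le\mathrm{Mem}(m)\le O(m^{D+1}\lambda^m).$$

*If $F=1$, then $\mathrm{Mem}(m)=\Theta(|G|^m)$. If $F\cong\mathbb Z_2^D$ with $D\ge1$, then $\mathrm{Mem}(m)=\Theta(m^{D+1}\lambda^m)$.*

**Example 3** *Theorem 2 gives the following rates.*

| Domain | $G$ | $F$ | Order of $\mathrm{Inf}(m)$ |
|---|---|---|---|
| $n$ switches that actions may toggle | $\mathbb Z_2^n$ | $G$ | $m^n$ |
| A dial with $p^b$ positions | $\mathbb Z_{p^b}$ | $G$ | $m^{p^b-1}$ |
| A ball under 3 cups | $S_3$ | $\mathbb Z_3$ | $m^2\,2^m$ |
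| A ball under 4 cups | $S_4$ | $\mathbb Z_2^2$ | $m^2\,6^m$ |
| A ball under $k\ge5$ cups | $S_k$ | $1$ | $(k!)^m$ |

Taking $G=S_{2^n}$ settles the case in which the agent knows only that its actions are 1:1.

**Corollary 4** *For always-executable 1:1 actions on all $2^n$ states of $n$ fluents, with arbitrary state formulae as observations, $\mathrm{Mem}(m)$ is $\Theta(m^2)$ for $n=1$, $\Theta(m^36^m)$ for $n=2$, and $\Theta(((2^n)!)^m)$ for each fixed $n\ge3$.*

Sections 3 and 4 prove Theorem 2. Section 4.3 treats the remaining Fitting subgroups.

## 3 Factoring Transition Belief States

### 3.1 Belief States as Sets of Constraints

A *constraint* over $G$ is a condition $x(w)\ne g$, where $w$ is a possibly empty word and $g\in G$. Words may contain inverses, since these are positive powers. A *solution set* is the set of models in $G^A$ that satisfy some family of constraints. We use three measures.

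- $\mathrm{NR}_G(m)$ is the largest size of an *irredundant* family. In such a family, each constraint has a *witness*, a model that violates it and satisfies the others.
- $\mathrm{CL}_G(m)$ is the largest length of a sequence of constraints in which none is implied by its predecessors.
- $\mathrm B_G(m)$ is the binary logarithm of the number of solution sets.

We have $\mathrm{NR}_G\le\mathrm{CL}_G$. Also $\mathrm{NR}_G\le\mathrm B_G$, because the subfamilies of an irredundant family have distinct solution sets. For the trivial group, all three measures equal $1$.

A *polynomial* over $G$ is a function $G^k\to G$ given by a word in variables and constants. To execute polynomials, we reserve $c=|G|$ actions, one for each constant. A model is *standard* if it gives these actions their intended values. The learner need not know that the model is standard.

Call $(Q,G)$ *separating* if there are states $q,q'$ and a one-variable polynomial $\theta$ such that $q\,\theta(u)=q'$ exactly when $u=1$.

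**Lemma 5** *Always $\mathrm{Inf}(m)=O(\mathrm{CL}_G(m))$ and $\mathrm{Mem}(m)=O(\mathrm B_G(m))$. If $(Q,G)$ is separating and $k=m-c\ge1$, then*

$$\mathrm{Inf}(m)\ge\mathrm{CL}_G(k)-1,\quad \mathrm{Mem}(m)\ge\mathrm B_G(k)-1,\quad \mathrm{Track}(m)=\Omega(\mathrm{NR}_G(k)-1).$$

*Proof.* For each initial state $r$, the models that survive a trace form a solution set $X_r$. An informative observation shrinks some $X_r$, which gives the first bound. If $w$ is the word executed so far, $\rho$ is determined by the sets $X_r$ and the $c$ solution sets $\{x\mid x(w)=g\}$. This gives the second.

For the lower bounds, start with $o_0=\{q\}$. Given a constraint $x(w)\ne g$ on the $k$ unreserved actions, let $\hat w$ be the word that spells $\theta(wg^{-1})$. Its *block* executes $\hat w$, observes $Q\setminus\{q'\}$, and executes $\hat w$ another $c-1$ times. Nothing else is observed. Every model returns to $q$, and a standard model survives exactly when it satisfies the constraint.

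Concatenating blocks therefore realizes every nonempty solution set on the standard models. It also realizes every sequence counted by $\mathrm{CL}_G(k)$, except possibly its last member. This proves the first two lower bounds.

Now take an irredundant family of size $h+1$ and discard one member. The discarded member's witness keeps all the following traces consistent. Given $\beta\in\{0,1\}^h$, run the $h$ remaining blocks, omitting the observation in block $i$ when $\beta_i=0$. Then execute $\hat w_j$.

If $\beta_j=1$, no surviving model is now at $q'$. If $\beta_j=0$, the $j$th witness survives and is at $q'$. Thus the memory held after the blocks reveals any requested bit of $\beta$ with probability $2/3$. The one-way communication bound for INDEX [14] says that this takes $\Omega(h)$ bits, even with shared randomness. ∎

### 3.2 Polynomials and Minimal Normal Subgroups

The polynomials in a fixed list of variables form a finite group under pointwise multiplication. Evaluation at a point is a homomorphism onto $G$.

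Distinguish a variable $z$, and let $Z$ be its normal closure in this group. Let $\mathcal N_G$ be the term at which the lower central series of $Z$ stabilizes. It has two properties.

1. Every member of $\mathcal N_G$ equals $1$ wherever $z\in F$, because evaluation there maps $Z$ into a nilpotent group.
2. For $M\trianglelefteq G$, reduction modulo $M$ maps $\mathcal N_G$ onto $\mathcal N_{G/M}$. This holds because surjections preserve normal closures and lower central series.

We also use the fact that $F$ is the intersection of the centralizers of the factors of any chief series [18, §5.2]. In particular, if $M$ is minimal normal and $K/M=\mathrm{Fit}(G/M)$, then

$$F=K\cap C_G(M).\tag{1}$$

Part (a) of the next lemma is the classical interpolation argument behind [16]. We write $[a,b]=a^{-1}b^{-1}ab$.

**Lemma 6** *Let $M$ be a minimal normal subgroup of $G$, and let $C=C_G(M)$.*

*(a) For $a\in M$ and $g\in G$, the function that equals $a$ on $gC$ and $1$ elsewhere is a polynomial.*

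*(b) For every $M$-valued polynomial $f$, some $M$-valued member of $\mathcal N_G$ agrees with $f$ wherever $z\notin C$.*

*Proof.* (a) Let $T$ be a set of cosets of $C$ other than $gC$. Consider the $M$-valued polynomials $f(u)$ that are constant on cosets of $C$ and equal $1$ on the cosets in $T$. Their values at $g$ form a normal subgroup of $G$, which is $1$ or $M$. For empty $T$ it is $M$.

Suppose it is $M$ for $T$, and add a coset $g'C\ne gC$. The polynomials $[f(u),ug'^{-1}]$ meet the conditions for the enlarged set. They do not all equal $1$ at $g$, since $gg'^{-1}\notin C$. So the subgroup is again $M$, and induction proves (a).

(b) List the points with $z\notin C$ as $\xi_1,\ldots,\xi_R$. Let $\mathcal M_i$ be the normal subgroup of $M$-valued polynomials that equal $1$ at $\xi_1,\ldots,\xi_i$. Its image at $\xi_{i+1}$ is $1$ or $M$.

The image $Y$ of $Z$ at that point is normal in $G$ and does not centralize $M$, so $[M,Y]=M$. Hence $[\mathcal M_i,Z,\ldots,Z]$ has the same image there as $\mathcal M_i$. With enough copies of $Z$, this subgroup lies in $\mathcal M_i\cap\mathcal N_G$. Therefore

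$$\mathcal M_i=(\mathcal M_i\cap\mathcal N_G)\,\mathcal M_{i+1}.$$

Iterating gives $\mathcal M_0=(\mathcal M_0\cap\mathcal N_G)\mathcal M_R$, which is (b). ∎

A *retraction onto $M$* is a polynomial $G\to M$ that fixes every element of $M$.

**Lemma 7** *There is a retraction onto a minimal normal subgroup $M$ in each of these cases.*

*(a) $M$ is nonabelian.*

*(b) Some normal subgroup $K>M$ does not centralize $M$, and $K/M$ is nilpotent or minimal normal in $G/M$.*

*Proof.* In case (a), $M\cap C_G(M)=1$. The elements of $M$ lie in distinct cosets of $C_G(M)$, so we can multiply functions from Lemma 6(a).

In case (b) we may assume that $M$ is an elementary abelian $p$-group. Let $\mathcal B$ be the image of $\mathbb F_p[G]$ in $\mathrm{End}(M)$ under conjugation. This finite algebra has a faithful irreducible module, so it is simple.

Consider the elements of $\mathcal B$ that are restrictions of polynomials $G\to M$. They form a two-sided ideal, since we can multiply polynomials pointwise and conjugate their inputs and outputs by constants. It suffices to show that this ideal is nonzero.

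Suppose that $K/M$ is nilpotent. The preimage of its Sylow $p$-subgroup is a normal $p$-subgroup of $G$, so it centralizes $M$ by (1). Replace $K$ by the preimage of the product of the other Sylow subgroups. Then $p\nmid|K:M|$, and some $l\in K$ still acts nontrivially on $M$. The polynomial $[u,l]^{|K:M|}$ is $M$-valued. It restricts to the nonzero element $|K:M|(l-1)$ of $\mathcal B$.

Otherwise $K/M$ is nonabelian and minimal normal. Apply case (a) and Lemma 6(b) in $G/M$, and lift the result to $\nu\in\mathcal N_G$. Then $\nu(z)\equiv z\pmod M$ on $K\setminus M$, and $\nu=1$ on $M\le F$. So $\sigma(z)=z\,\nu(z)^{-1}$ maps $K$ into $M$ and fixes $M$ pointwise. Choose $l\in K$ acting nontrivially on $M$. The polynomial $\sigma([u,l])$ is $M$-valued and restricts to $l-1\ne0$. ∎

**Lemma 8** *If $G$ has a free state or is primitive, then $(Q,G)$ is separating. If $G$ is primitive, then $F$ is a $p$-group.*

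*Proof.* For a free state $q$, take $\theta(u)=u$ and $q'=q$.

Let $G$ be primitive, let $M$ be minimal normal, and fix any state $q$. The subgroup $M$ is transitive, and one of the following holds [7, §4.3].

*Case 1: $M$ is elementary abelian, regular, and equal to $C_G(M)$.* Then $F=M$. If $G=M$, the state $q$ is free. Otherwise, apply Lemma 7(b) with $K/M$ minimal normal in $G/M$ to get a retraction $\pi$. Fix $a\in M\setminus\{1\}$, and let $\nu$ come from Lemma 6(b) applied to $\pi(z)^{-1}a$. The polynomial $\theta(z)=\pi(z)\nu(z)$ equals $z$ on $M$ and $a$ elsewhere. Take $q'=q$.

*Case 2: $C_G(M)=1$.* Then $F=1$. Choose $a\in M$ that moves $q$. By Lemma 6(a), some $\theta$ equals $a$ at $1$ and equals $1$ elsewhere. Take $q'=qa$.

*Case 3: there are two nonabelian regular minimal normal subgroups $M,M'$, each the centralizer of the other.* Again $F=1$. Choose nontrivial $a\in M$ and $b\in M'$ with $qab\ne q$. By regularity, $qab$ also differs from $qa$ and $qb$. Lemma 6(a) gives a polynomial equal to $a$ on $M'$ and $1$ elsewhere, and another equal to $b$ on $M$ and $1$ elsewhere. Let $\theta$ be their product, and take $q'=qab$. ∎

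### 3.3 Reduction to the Fitting Subgroup

The next theorem is the main step. Its equation must fail for $z\notin F$ whatever the value of $u$ is.

**Theorem 9** *Every finite group $G$ has a polynomial $\Psi(u,z)$ such that*

$$\Psi(u,z)=1\iff u=1\text{ and }z\in\mathrm{Fit}(G).$$

*Proof.* We find $\nu\in\mathcal N_G$ such that $\Psi=u\,\nu(u,z)$ never equals $1$ when $z\notin F$. This suffices, because $\Psi=u$ when $z\in F$. We use induction on $|G|$; the trivial group needs no argument.

Let $M$ be minimal normal and let $K/M=\mathrm{Fit}(G/M)$. Lift the solution for $G/M$ to $\nu'\in\mathcal N_G$, and put $\Psi'=u\nu'$. Then

$$\Psi'(u,z)\in M\ \Longrightarrow\ z\in K.\tag{2}$$

If $K=F$, we are done. Otherwise $K$ does not centralize $M$, by (1). Lemma 7 then supplies a retraction $\pi$ onto $M$.

Fix $a\in M\setminus\{1\}$. By Lemma 6(b), some $M$-valued $\nu''\in\mathcal N_G$ equals $\pi(\Psi')^{-1}a$ wherever $z\notin C_G(M)$. Put $\nu=\nu'\nu''$, so that $\Psi=\Psi'\nu''$.

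Suppose that $\Psi(u,z)=1$ with $z\notin F$. Then $\Psi'(u,z)\in M$, so $z\in K$ by (2). By (1), $z\notin C_G(M)$. At this point, therefore, $\Psi=\Psi'\pi(\Psi')^{-1}a=a\ne1$, a contradiction. ∎

**Theorem 10 (Factorization)** *Let $G$ be any finite group, let $c=|G|$, and let $f$ be any of $\mathrm{NR}$, $\mathrm{CL}$, $\mathrm B$. For $m>c$,*

$$\lambda^{m-c}f_F(m-c)\ \le\ f_G(m)\ \le\ \lambda^m f_F(cm).$$

*Proof.* Fix a set $T$ of coset representatives for $F$. Each model has a unique form $x(a)=y(a)\tau(a)$, with $y\in F^A$ and $\tau\in T^A$. Call $\tau$ the *class* of $x$. For $w=a_1\cdots a_t$,

$$x(w)=\Big(\prod_{i=1}^t s_i\,y(a_i)\,s_i^{-1}\Big)\tau(w),\qquad s_i=\tau(a_1\cdots a_{i-1}).\tag{3}$$

On a fixed class, a constraint is thus either vacuous or a constraint over $F$ in the $cm$ quantities $s\,y(a)s^{-1}$, where $s\in G$ and $a\in A$.

A solution set is determined by its intersections with the $\lambda^m$ classes. This gives the upper bound for $\mathrm B$. For $\mathrm{NR}$ and $\mathrm{CL}$, assign each constraint to the class of a model showing that it is not implied. Each class receives at most $f_F(cm)$ constraints.

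For the lower bound, consider standard models, with $k=m-c$ unreserved actions. Fix a class $\tau\in T^k$ and a constraint $y(w)\ne g$ over $F$. Define the polynomials

$$z(a_i)=x(a_i)\tau(a_i)^{-1},\qquad U_0=z(w)g^{-1},\qquad U_i=\Psi(U_{i-1},z(a_i))\quad(1\le i\le k),$$

where $a_1,\ldots,a_k$ now list the unreserved actions. By Theorem 9, $U_k=1$ exactly when $U_0=1$ and every $z(a_i)$ lies in $F$.

So the single constraint $U_k\ne1$ imposes $y(w)\ne g$ on class $\tau$ and removes no standard model of any other class. We can therefore place arbitrary families of constraints over $F$ independently on the $\lambda^k$ classes. Sizes of irredundant families and lengths of sequences add, and numbers of solution sets multiply. ∎

## 4 Learning and Filtering Within a Class

In Sections 4.1 and 4.2, $F$ is a $p$-group.

### 4.1 An Algorithm

A function from $F^A$ to a vector space has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ actions. Let $a^g$ be the effect proposition $y(a)=g$, viewed as a 0/1 function.

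Consider products of at most $d$ propositions $a^g$, with distinct actions and $g\ne1$. Over any field, these *monomials* form a basis of the scalar functions of degree at most $d$. Their number is $n_d=O(m^d)$. The following observation is standard (see [3]).

**Lemma 11** *If $g_1,\ldots,g_t:F^A\to F$ each depend on one action, then the indicator of $g_1\cdots g_t=g$ has degree at most $D$ over $\mathbb F_p$.*

*Proof.* Expand $\prod_i(1+(g_i-1))$ in $\mathbb F_p[F]$. Terms with more than $D$ factors $g_i-1$ vanish. Now take the coefficient of $g$. ∎

**Corollary 12** $\mathrm{CL}_F(m)=O(m^D)$ *and* $\mathrm B_F(m)=O(m^{D+1})$.

*Proof.* Let $v(y)\in\mathbb F_p^{n_D}$ list the values of the monomials at $y$. By Lemma 11, each constraint is a homogeneous linear equation in $v(y)$. A constraint not implied by its predecessors is linearly independent of them, so $\mathrm{CL}_F(m)\le n_D$.

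Given a solution set $X$, choose at most $n_D$ of its members whose vectors span $v(X)$. A model $y$ lies in $X$ exactly when $v(y)$ lies in this span. Listing those members takes $O(m\,n_D)$ bits. ∎

Figure 1 turns the same idea into an update procedure.

> **PROCEDURE Coset-SLAF**$(o_0,\langle a_i,o_i\rangle_{0<i\le t})$
>
> Maintain the following separately for each class $\tau\in T^A$ and initial state $r\in Q$. Store functions of $y$ in the monomial basis over $\mathbb F_p$.
>
> 1. Set $J_r\leftarrow1$ and $J_q\leftarrow0$ for $q\ne r$. Set $W\leftarrow\mathrm{span}\{J_q\mid q\notin o_0\}$.
> 2. On action $a$, simultaneously set $J_q\leftarrow\sum_{g\in F}a^g\,J_{q(g\tau(a))^{-1}}$ for all $q$.
> 3. On observation $o$, add $\{J_q\mid q\notin o\}$ to $W$, keeping a row-reduced basis.
>
> The pair $\langle q,y\tau\rangle$ is possible exactly when, for some $r$, $J_q(y)=1$ and all of $W$ vanishes at $y$.

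*Figure 1. Exact SLAF when the Fitting subgroup is a $p$-group.*

**Theorem 13** *For every $(Q,G)$ whose Fitting subgroup is a $p$-group, Coset-SLAF is exact. It uses $O(m^{2D}\lambda^m)$ field elements of storage and as many field operations per step, regardless of the length of the trace.*

*Proof.* By induction, $J_q$ is the indicator of $r\,x(w)=q$, and the common zeros of $W$ are the surviving models. By (3) and Lemma 11, $J_q$ has degree at most $D$. All higher monomials therefore cancel in Step 2. Each step handles a bounded number of vectors of length $n_D$ per class, and reduces them against at most $n_D$ rows. ∎

### 4.2 A Matching Lower Bound

A degree bound need not be attained by irredundant constraints. Here it is, because some word computes a conjunction of exactly $D$ inputs. For abelian $F$, this word corresponds to the extremal zero-sum-free sequence in Olson's theorem [17].

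We use the Jennings–Lazard theory ([13]; [6, Chapters 11–12]). Put $F_i=\{g\mid g-1\in I^i\}$.

- We have $[F_i,F_j]\le F_{i+j}$ and $F_i^p\le F_{pi}$.
- The space $L=\bigoplus_iL_i$, where $L_i=F_i/F_{i+1}$, is a restricted Lie algebra over $\mathbb F_p$ generated by $L_1$. Its bracket and $p$-map are induced by commutators and $p$th powers.
- $D=(p-1)\sum_i i\dim L_i$.

**Theorem 14** *If $F\ne1$, there are a word $\omega$ in $D$ variables and elements $g_1,\ldots,g_D\in F$ with the following property. Replacing any nonempty set of the arguments of $\omega(g_1,\ldots,g_D)$ by $1$ changes its value.*

*Proof.* We first choose a suitable basis of $L$. Let $L'$ be the ordinary Lie subalgebra generated by $L_1$. Its component $L'_i$ is spanned by the images of left-normed commutators $[h_1,\ldots,h_i]$, which we say have *weight* $i$.

In a restricted Lie algebra, $\mathrm{ad}(v^{[p]})=(\mathrm{ad}\,v)^p$, and $(v+v')^{[p]}-v^{[p]}-v'^{[p]}$ is a sum of brackets. Consider the span of $L'$ and the iterated $p$th powers of its homogeneous elements. The first identity puts all its brackets in $L'$. The second then makes it closed under the $p$-map, so it is all of $L$.

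Consequently $[L,L]\subseteq L'$, and the $p$-map is linear modulo $L'$. Thus $L_i$ is spanned by $L'_i$ together with, if $p\mid i$, the $p$th powers of any basis of $L_{i/p}$.

By induction on $i$, choose $B_i\subseteq F_i$ representing a basis of $L_i$. Take each member to be either a commutator of weight $i$ or the $p$th power of a member of $B_{i/p}$. Then $\bigcup_iB_i$ splits into chains

$$e_l,\ e_l^{\,p},\ \ldots,\ e_l^{\,p^{b_l-1}}\qquad(1\le l\le s),$$

where $e_l$ is a commutator of weight $j_l$ and $e_l^{\,p^b}\in B_{j_lp^b}$ for $b<b_l$. By Jennings's formula,

$$\sum_l j_l(p^{b_l}-1)=(p-1)\sum_i i\,|B_i|=D.\tag{4}$$

Next, we claim that the products $e_1^{k_1}\cdots e_s^{k_s}$ with $0\le k_l<p^{b_l}$ are distinct. Writing the $k_l$ in base $p$ turns each product into a product of all the basis elements, in a fixed order, with exponents below $p$.

Given two exponent lists, let $i$ be least such that they differ on $B_i$. Modulo $F_{i+1}$, the members of $B_i$ are central and the members of later $B_j$ are trivial. The two products therefore differ by a nontrivial combination of the basis of $L_i$. This proves the claim.

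Finally, build $\omega$ as follows. For $l=1,\ldots,s$ in order, write $p^{b_l}-1$ copies of the commutator word of weight $j_l$, using fresh variables in each copy. By (4), there are $D$ variables. Choose their values $g_1,\ldots,g_D$ so that each copy evaluates to its $e_l$.

Setting any variable of a copy to $1$ makes that copy trivial. After a nonempty set of replacements, the value of $\omega$ is therefore $\prod_le_l^{k_l}$ with some $k_l<p^{b_l}-1$. By the claim, this differs from the original value. ∎

**Corollary 15** $\mathrm{NR}_F(m)=\Omega(m^D)$. *If $F\cong\mathbb Z_2^D$ with $D\ge1$, then $\mathrm B_F(m)=\Omega(m^{D+1})$.*

*Proof.* We may assume $D\ge1$. Form $D$ disjoint sets of $n=\lfloor m/D\rfloor$ actions. For each choice $\mathbf a=(a_1,\ldots,a_D)$ of one action from each set, take the constraint

$$\omega(y(a_1),\ldots,y(a_D))\ne\omega(g_1,\ldots,g_D).$$

The model that sends each $a_i$ to $g_i$ and every other action to $1$ violates this constraint alone. Hence $\mathrm{NR}_F(m)\ge n^D$.

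Now let $F=\mathbb Z_2^D$, written additively with basis $e_1,\ldots,e_D$. Consider models that, for each $i<D$, send one chosen action of set $i$ to $e_i$ and the rest of that set to $0$. On the last set, allow arbitrary values in $\{0,e_D\}$. For a subset $S$ of the last set, take the constraint

$$\sum_{i<D}y(a_i)+\sum_{a\in S}y(a)\ne e_1+\cdots+e_D.$$

It removes exactly those of our models that chose $a_1,\ldots,a_{D-1}$ and have odd parity on $S$. For each of the $n^{D-1}$ choices, we can thus independently impose any of the $2^{\Omega(n^2)}$ subspaces of $\mathbb F_2^n$. ∎

*Proof of Theorem 2.* By Corollaries 12 and 15, $\mathrm{NR}_F$ and $\mathrm{CL}_F$ are $\Theta(m^D)$, and $\mathrm B_F=O(m^{D+1})$. The last bound is tight for nontrivial elementary abelian 2-groups, while $\mathrm B_F=1$ for $F=1$. Theorem 10 multiplies each of these rates by $\Theta(\lambda^m)$. Lemmas 5 and 8 transfer them to the three costs. ∎

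### 4.3 Fitting Subgroups with Several Primes

Let $\mathrm{MV}(N,n)$ be the largest number of pairs $u_i,v_i\in\mathbb Z_N^n$ such that $\langle u_i,v_j\rangle=0$ exactly when $i=j$. Such pairs form a *matching vector family*. For fixed $N$ with at least two distinct prime divisors,

$$\exp\big(\Omega(\log^2n/\log\log n)\big)\le\mathrm{MV}(N,n)\le2^{O(n/\log n)}.\tag{5}$$

The lower bound is due to Grolmusz [11]. Bhowmick, Dvir and Lovett [5, Theorem 2] proved the upper bound assuming the polynomial Freiman–Ruzsa conjecture, which is now a theorem [10]. See [8] for further progress.

**Theorem 16** *Suppose that $G$ has a free state and that at least two primes divide $|F|$. Let $N$ be the product of the primes dividing $|F|$. Then*

$$\Omega\big(\lambda^m\,\mathrm{MV}(N,m-2c)\big)\le\mathrm{Track}(m)\le\mathrm{Mem}(m)\le\lambda^m\,m^{O(1)}\,\mathrm{MV}(N,m^{O(1)}).$$

*In particular, $\mathrm{Mem}(m)/\lambda^m$ is superpolynomial. If $F$ is cyclic, this ratio is at most $2^{O(m/\log m)}$.*

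*Proof.* The group $F$ is the direct product of its Sylow subgroups, so it has an element $g$ of order $N$. Given a matching vector family in $\mathbb Z_N^A$, take the constraints $\prod_ay(a)^{u_i[a]}\ne1$. The models $y_j(a)=g^{v_j[a]}$ are witnesses for them. Thus $\mathrm{NR}_F(m)\ge\mathrm{MV}(N,m)$.

Conversely, an equation $y(w)=g'$ holds exactly when it holds in each Sylow subgroup. By Lemma 11, the condition for the prime $p$ is the vanishing of a function of degree at most $d$ over $\mathbb F_p$, where $d$ depends only on $F$. Let $v(y)\in\{0,1\}^{n_d}$ list the monomials. The Chinese remainder theorem gives a vector $u\in\mathbb Z_N^{n_d}$ such that

$$y(w)=g'\iff\langle u,v(y)\rangle=0\pmod N.$$

An irredundant family and its witnesses therefore form a matching vector family, so $\mathrm{NR}_F(m)\le\mathrm{MV}(N,n_d)$. Every solution set is defined by an irredundant family, and each vector $u$ takes $O(n_d)$ bits. Hence $\mathrm B_F(m)=O(n_d\,\mathrm{MV}(N,n_d))$.

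If $F$ is cyclic, each constraint is already an affine disequation modulo $|F|$. The same argument then gives $\mathrm B_F(m)=O(m\,\mathrm{MV}(|F|,m+1))$.

Now apply Theorem 10, Lemma 5 and (5). ∎

## 5 Conclusions

For 1:1 actions drawn from a fixed group that is primitive or has a free state, we reduced the cost of exact SLAF to $\lambda^m$ times its cost on the Fitting subgroup, up to constant factors and a linear change in $m$. When that subgroup has prime-power order, this determines the number of informative observations up to a constant factor. It determines the memory up to a factor of $m$, and up to a constant when the actions are arbitrary 1:1 maps on a fixed set of fluents.

Three questions remain open here. The first is the factor of $m$ in the memory bound, which is unresolved already for a three-position dial. The second is whether $\mathrm B_F(m)=2^{o(m)}$ for every nilpotent $F$. This would make $\lambda$ the exact exponential base for every group with a free state. The third concerns non-separating domains, for which we prove only the upper bounds.
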